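\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\LL}{\mathbb{L}}

\title[Generic crystallographic phase retrieval by linear algebra]
{Generic crystallographic phase retrieval\\ by linear algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we give an elementary proof of a theorem of Edidin and Suresh on
signals in $\R^N$ which are $M$-sparse in a generic basis. The theorem says that
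the power spectrum determines all such signals up to sign if $N\ge 4M-2$, and
determines the generic one if $N\ge 2M$. We write the exceptional bases as explicit
rational functions of too few parameters, by solving one linear equation at each
frequency. The argument is self-contained, needs no dimension theory of algebraic
or semi-algebraic sets, and proves the theorem for $\C^N$ as well.
\end{abstract}

\maketitle

\section{Introduction}

An X-ray diffraction experiment records the Fourier magnitudes of a crystal and
loses the phases. In the discrete model one is given the power spectrum $|Fx|^2$ of
a sparse signal $x\in\R^N$, where $F$ is the discrete Fourier transform and absolute
values are taken entry by entry, and one asks whether $x$ is determined. For
sparsity in the standard basis, ambiguities were already studied by Patterson
\cite{patterson}, and conditions for uniqueness were conjectured by Bendory and
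Edidin \cite{BE}. Edidin and Suresh \cite{ES} proved uniqueness theorems when the
standard basis is replaced by a generic one.

Our aim is to prove their theorems, with the same bounds, using only linear algebra.
The idea is as follows. If two signals have the same power spectrum, then at each
frequency their Fourier coefficients differ by a phase. With this phase kept as a
parameter, the condition is a \emph{linear} equation in the Fourier coefficients of
the \emph{basis}, and we can solve it. Doing so saves one real parameter per
frequency. When the saving exceeds the number of unknowns in the two signals, the
entries of the basis must satisfy a polynomial relation, and so the basis is not
generic.

\subsection{Statement of the main result}
Let $\K$ be $\R$ or $\C$, and let $1\le M\le N$. For an ordered basis
$\V=(v_1,\dots,v_N)$ of $\K^N$ and $a\in\K^N$, write $\V a=\sum_j a_jv_j$. The
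letters $S,T$ always denote $M$-element subsets of $\{1,\dots,N\}$, and
$\K^S\subset\K^N$ is the space of vectors vanishing outside $S$. A vector is
\emph{$M$-sparse} if it lies in one of the subspaces
$$\LL_S(\V)=\{\V a \mid a\in\K^S\}.$$
Write $x\sim y$ if $x=\lambda y$ for some $\lambda\in\K$ with $|\lambda|=1$. We call
an $M$-sparse vector $x$ \emph{recoverable} if every $M$-sparse $y$ with
$|Fy|^2=|Fx|^2$ satisfies $y\sim x$. As in \cite{ES}, \emph{generic} means outside
the zero set of a non-zero real polynomial, and a statement about the generic
$M$-sparse vector is asserted for the generic vector of every $\LL_S(\V)$.

\begin{theorem}[{\cite[Theorem 1.1]{ES}}]\label{thm.real}
A generic basis $\V$ of $\R^N$ has the following properties.
\begin{itemize}
\item[(i)] All $M$-sparse vectors are recoverable, provided that $M<N/4+1$ for $N$
even, or $M<(N+3)/4$ for $N$ odd.
\item[(ii)] The generic $M$-sparse vector is recoverable, provided that
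$M<\lfloor N/2\rfloor+1$.
\end{itemize}
\end{theorem}

\subsubsection{Comparison with earlier proofs}
The proof in \cite{ES} passes to pairs of overlapping frames and to the second moment
of a dihedral representation. It then lifts signals to symmetric matrices of low rank
and computes the dimensions of complex incidence varieties, using flatness and the
theorem on the dimension of fibers.

The shortest earlier argument known to us is that of Bendory, Dym, Edidin and Suresh
\cite[Theorem 1.1]{BDES}, which follows a method of Dym and Gortler \cite{DG}; see
also \cite{BDES2}. It applies to any semi-algebraic prior. For sparse signals it gives
part (ii), and it gives part (i) except when $N=4M-2$ or $N=4M-1$. It too works with
an incidence set, and relies on the dimension theory of semi-algebraic sets and their
projections. For part (ii) it also uses decompositions into Nash manifolds and the
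semi-algebraic Sard theorem.

The numerical count behind our proof is the same as in these papers. The difference is
that we count the variables in an explicit formula, equation \eqref{eq.solve} below, so
that none of this machinery is required to justify the count. Both parts of
Theorem~\ref{thm.real} are instances of one statement, Proposition~\ref{prop.main},
and no outside result is invoked.

\subsection{Complex signals and frame phase retrieval}
The same proposition yields the complex theorem of \cite{ES}. Here, as in that paper,
genericity refers to polynomials in the real and imaginary parts of the coordinates.

\begin{theorem}[{\cite[Theorem 1.5]{ES}}]\label{thm.complex}
A generic basis $\V$ of $\C^N$ has the following properties.
\begin{itemize}
\item[(i)] All $M$-sparse vectors are recoverable, provided that $M<(N+3)/4$.
\item[(ii)] The generic $M$-sparse vector is recoverable, provided that $M<(N+1)/2$.
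\end{itemize}
\end{theorem}

Part (i) is equivalent to an earlier result on frames, due to Wang and Xu
\cite[Theorem 2.2]{WX} and to Ak\c{c}akaya and Tarokh \cite[Theorem 3]{AT}, and we
borrow from the literature on frames in two ways. Counting the parameters of the
exceptional frames goes back to Balan, Casazza and Edidin \cite{BCE}. Relative signs
and phases appear as unknowns there and in \cite{AT}, although in the complex case both
papers conclude by estimating the dimension of a set cut out by quadratic equations.
Our normalization of the coefficient vectors in Sections~\ref{sec.complex}
and~\ref{sec.real} is essentially that of \cite{WX}. The step we add is to give every
frequency a rationally parametrized phase and then solve for the basis.

\section{Background on polynomials}

A finite product of non-zero polynomials is non-zero, so finitely many generic
conditions may be imposed at once. We also use the following observation.

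\begin{remark}\label{rem.slice}
If $Q(w,s)$ is a non-zero polynomial in two groups of variables, then $Q(w,\cdot)$ is a
non-zero polynomial for generic $w$. Indeed, some monomial in $s$ has as its coefficient
a non-zero polynomial $h(w)$, and it suffices that $h(w)\ne0$.
\end{remark}

The only other fact we need is that $n$ rational functions of fewer than $n$ variables
are algebraically dependent. This is classical, as is the proof, which we include.

\begin{lemma}\label{lem.dep}
Let $f_1,\dots,f_n,g$ be real polynomials in $p<n$ variables. There is a non-zero real
polynomial $Q$ such that $Q\bigl(f_1(u)/g(u),\dots,f_n(u)/g(u)\bigr)=0$ for all
$u\in\R^p$ with $g(u)\ne0$.
\end{lemma}

\begin{proof}
Let $\delta$ bound the degrees of the given polynomials. The $(D+1)^n$ products
$$f_1^{\alpha_1}\cdots f_n^{\alpha_n}\,g^{\,nD-\alpha_1-\dots-\alpha_n},
\qquad 0\le\alpha_1,\dots,\alpha_n\le D,$$
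have degree at most $nD\delta$, so they lie in a vector space of dimension at most
$(nD\delta+1)^p$. Since $p<n$, for large $D$ they satisfy a non-trivial linear relation.
Divide it by $g^{nD}$.
\end{proof}

\section{Reduction to linear equations}

\subsection{Fourier coordinates}
Let $\hat x[k]=\sum_{\ell=0}^{N-1}x[\ell]e^{-2\pi ik\ell/N}$ be the $k$-th entry of $Fx$,
and set
$$R=\lfloor N/2\rfloor+1\quad\text{if }\K=\R,\qquad\qquad R=N\quad\text{if }\K=\C.$$
For $0\le k<R$ let $\K_k=\R$ if $\K=\R$ and $k\in\{0,N/2\}$, and let $\K_k=\C$ otherwise.
The transform $F$ is invertible, and $x$ is real exactly when
$\hat x[-k]=\overline{\hat x[k]}$ for all $k$ modulo $N$. Hence
$x\mapsto(\hat x[0],\dots,\hat x[R-1])$ is an $\R$-linear isomorphism from $\K^N$ onto
$\K_0\times\dots\times\K_{R-1}$.

We may therefore describe an $N$-tuple $\V=(v_1,\dots,v_N)$ by the $R\times N$ matrix
$$z_{k,j}=\hat v_j[k]\in\K_k .$$
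Row $k$ has $N$ real coordinates if $\K_k=\R$, and $2N$ if $\K_k=\C$. Together these form
a system of linear coordinates on the real vector space of all $N$-tuples, whose dimension
we denote by $n$. The $k$-th Fourier coefficient of $\V a$ is $\sum_j a_jz_{k,j}$.

\subsection{A statement for families of coefficient vectors}

\begin{definition}
A basis $\V$ \emph{confuses} $a,b\in\K^N$ if $a\not\sim b$ but $\V a$ and $\V b$ have the
same power spectrum.
\end{definition}

Thus for $a\in\K^S$, the vector $\V a$ fails to be recoverable exactly when $\V$ confuses
$a$ with some $b\in\K^T$, for some $T$. In that case $a\neq 0$, because only the zero
vector has power spectrum zero.

\begin{proposition}\label{prop.main}
Let $a(s,t),\,b(s,t)\in\K^N$ depend polynomially on $s\in\R^m$ and $t\in\R^d$, where
$m\ge0$ and $d<R$. Then there is a non-zero real polynomial $Q(\V,s)$ which vanishes
whenever $\V$ confuses $a(s,t)$ and $b(s,t)$ for some $t$.
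\end{proposition}

\begin{proof}
Suppose that $\V$ confuses $a=a(s,t)$ and $b=b(s,t)$. For each $k$ there is
$\lambda_k\in\K_k$ with $|\lambda_k|=1$ and
$\sum_ja_jz_{k,j}=\lambda_k\sum_jb_jz_{k,j}$. Write
$$\lambda_k=\varepsilon_k\,\frac{1+i\tau_k}{1-i\tau_k},
\qquad\varepsilon_k=\pm1,\quad\tau_k\in\R,$$
taking $\tau_k=0$ if $\K_k=\R$. Then
$$\sum_{j=1}^N c_{k,j}z_{k,j}=0,\qquad\text{where}\quad
c_{k,j}=(1-i\tau_k)\,a_j-\varepsilon_k(1+i\tau_k)\,b_j .$$
If all the coefficients of this equation were zero we would have $a=\lambda_kb$, and so
$a\sim b$. (For real vectors, $a=\lambda_kb$ forces $\lambda_k=\pm1$ or $a=b=0$.) Hence
$c_{k,j_k}\ne0$ for some index $j_k$, and we can solve:
\begin{equation}\label{eq.solve}
z_{k,j_k}=-\frac{\overline{c_{k,j_k}}}{|c_{k,j_k}|^2}\sum_{j\ne j_k}c_{k,j}z_{k,j}.
\end{equation}

Call the list $(\varepsilon_k,j_k)_{0\le k<R}$ the \emph{type} of this solution. Fix a
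type, and let $u$ be the list of real numbers consisting of $s$, $t$, the real coordinates
of the $z_{k,j}$ with $j\ne j_k$, and the $\tau_k$ with $\K_k=\C$. A real row contributes
$N-1$ entries to $u$, and a complex row contributes $2(N-1)+1=2N-1$. In both cases this is
one less than the number of real coordinates of the row, so the length of $u$ is
$$m+d+(n-R)<n+m.$$

Each of the $n+m$ real coordinates of $(\V,s)$ is an entry of $u$, or else the real or
imaginary part of the right side of \eqref{eq.solve}. These coordinates therefore have the
form $f_1(u)/g(u),\dots,f_{n+m}(u)/g(u)$, where $g=\prod_k|c_{k,j_k}|^2$ and the $f_\nu$ are
real polynomials depending only on the type, and $g(u)\ne0$. By Lemma~\ref{lem.dep}, a single
non-zero polynomial vanishes at all pairs $(\V,s)$ arising from solutions of this type. Let
$Q$ be the product of these polynomials over the finitely many types.
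\end{proof}

\begin{example}
Take $\K=\R$ and $N=3$, so that $R=2$, and let $a=(1,0,0)$ and $b=(0,t,0)$.
Equation~\eqref{eq.solve} reads
$$z_{0,1}=\varepsilon_0\,t\,z_{0,2},\qquad
z_{1,1}=\varepsilon_1\frac{1+i\tau_1}{1-i\tau_1}\,t\,z_{1,2}.$$
It expresses the six real coordinates of $v_1,v_2$ through five parameters, namely $t$,
$\tau_1$ and the three coordinates of $v_2$. One can take
$Q=z_{0,1}^2|z_{1,2}|^2-z_{0,2}^2|z_{1,1}|^2$.
\end{example}

It remains to count the unknowns $t$ in each case. The next two sections are independent
of one another.

\section{Complex signals -- proof of Theorem \ref{thm.complex}}\label{sec.complex}

Here $R=N$, and the hypotheses of (i) and (ii) say that $4M-3<R$ and $2M-1<R$,
respectively. If $\V$ confuses $a\in\C^S$ and $b\in\C^T$, it still does so after we multiply
both vectors by a non-zero scalar, or multiply $b$ alone by a phase.

\begin{proof}[Proof of Theorem \ref{thm.complex}(i)]
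If some $M$-sparse vector is not recoverable, then $\V$ confuses a pair $a\in\C^S$,
$b\in\C^T$ in which $a_\ell=1$ for some $\ell\in S$ and $b_{\min T}$ is real. For fixed
$(S,T,\ell)$ such pairs are described by $(2M-2)+(2M-1)<R$ real numbers $t$.
Proposition~\ref{prop.main}, with $m=0$, gives a non-zero polynomial $Q_{S,T,\ell}$ vanishing
at every basis which confuses such a pair. The conclusion holds wherever
$\prod Q_{S,T,\ell}(\V)\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.complex}(ii)]
Apply Proposition~\ref{prop.main} with $s$ the real coordinates of $a\in\C^S$, and $t$ the
$2M-1<R$ real coordinates of a vector $b\in\C^T$ with $b_{\min T}$ real. The product over $T$
of the resulting polynomials is a non-zero polynomial $Q_S(\V,a)$ which vanishes whenever
$\V a$ is not recoverable. By Remark~\ref{rem.slice}, for generic $\V$ all of the polynomials
$Q_S(\V,\cdot)$ are non-zero.
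\end{proof}

\section{Real signals -- proof of Theorem \ref{thm.real}}\label{sec.real}

Now $R=N/2+1$ for $N$ even and $R=(N+1)/2$ for $N$ odd. For either parity, the hypothesis of
(i) says that $2M-1<R$, and the hypothesis of (ii) says that $M<R$.

\begin{proof}[Proof of Theorem \ref{thm.real}(i)]
If some $M$-sparse vector is not recoverable, then $\V$ confuses a pair $a\in\R^S$,
$b\in\R^T$. Dividing both vectors by a non-zero entry of $a$, we may assume that $a_\ell=1$
for some $\ell\in S$. For fixed $(S,T,\ell)$, let $t$ consist of the remaining $2M-1<R$
coefficients. Proposition~\ref{prop.main}, with $m=0$, gives a non-zero polynomial
$Q_{S,T,\ell}$ vanishing at every basis which confuses such a pair. Hence all $M$-sparse
vectors are recoverable as soon as the finite product $\prod Q_{S,T,\ell}(\V)$ is non-zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.real}(ii)]
Apply Proposition~\ref{prop.main} with $s=a\in\R^S$ and $t=b\in\R^T$, so that $d=M<R$. The
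product over $T$ of the resulting polynomials is a non-zero polynomial $Q_S(\V,a)$ which
vanishes whenever $\V a$ is not recoverable. By Remark~\ref{rem.slice}, for generic $\V$ and
every $S$, the polynomial $Q_S(\V,\cdot)$ on $\R^S\cong\LL_S(\V)$ is non-zero. Every vector of
$\LL_S(\V)$ outside its zero set is recoverable.
\end{proof}

\section{Future directions}
The polynomials above can in principle be computed by solving linear systems, but the systems
in Lemma~\ref{lem.dep} are very large. It would be useful to find relations of low degree,
since these could give a practical test for a given basis, a question raised in \cite{ES}. Our
argument also depends on the entries $z_{k,j}$ varying freely. It therefore says nothing about
the standard basis \cite{BE}, nor about generic orthonormal bases, which are treated in
\cite[Corollary 1.4]{BDES}. One may ask whether the latter result has an equally explicit proof.

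\end{document}
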